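# Nonlinear in Name Only: Every Cancellation-Proof Gradient Reduction Is a Linear Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed training needs a good estimate of the *sum* of the workers' gradients, even when they nearly cancel. Linear sketches commute with summation and are unaffected by cancellation. Top-k, sign and most other popular compressors are nonlinear.

We prove that nonlinearity gives nothing extra to a reduction that must withstand arbitrary cancellation. Suppose that $m$ workers send $B$ bits each toward the owner of a $d$-dimensional shard. After an arbitrarily small inverse-polynomial Gaussian perturbation of the sum, the owner's output can be reproduced in total variation from
$$\frac{(2+o(1))\,B}{\log_2\!\big(m/\mathrm{polylog}(dm)\big)}$$
linear measurements of the sum, on average. The constant 2 is optimal. Polylogarithmically many workers suffice, whereas earlier equivalences between protocols and sketches use polynomially many summands or more.

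As a consequence, recovering a sparse, low-rank or sign-valued gradient costs its metric entropy *multiplied* by $\log m$ bits per worker. The proof is an inverse theorem for entropy, built from Fisher information inequalities.

## 1 Introduction

Large models are trained on many workers, and their gradients are routinely compressed before being added [1, 2, 3]. DUO, by Jia et al. [4], runs a compressed ReduceScatter first and corrects it with an exact one a step later. Its analysis is meant to cover sparsification, low-rank projection and sign compression.

That analysis rests on Assumption 4.3 of [4], which requires the average of the compressed gradients to approximate the average gradient in relative error. No bound relates the local gradients to their average, so they may cancel to any degree. A linear compressor is indifferent to this. A nonlinear one can adapt to its input, for instance by finding the large coordinates, but it sees only one summand.

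This leads to a question: *if a reduction must work under arbitrary cancellation, can it learn anything about the sum that a linear sketch cannot?* We show that it cannot, once the number of workers is polylogarithmic in the dimension, and we find the exchange rate between bits and measurements.

This paper makes the following contributions:

- We prove an inverse theorem for entropy. A sum of polylogarithmically many independent vectors, each with a small entropy deficit, is almost translation invariant along a subspace of small codimension (Theorem 4.1).
- We convert every reduction into a linear sketch, for any task and any communication pattern among the senders (Theorem 4.4).
- We show that the resulting price of $\frac12\log_2 m$ bits per measurement is sharp (Proposition 4.5).
- We determine, up to constants, the cost of reducing sparse, low-rank and sign-valued gradients (Corollary 5.1).

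## 2 Background and Motivation

### 2.1 Reduction in Sharded Data Parallelism

A ReduceScatter over $m+1$ workers consists of one reduction per shard. Fix a shard of dimension $d$. Its owner, the *root*, holds $g_0\in\mathbb R^d$. The other workers, the *senders*, hold $g_1,\dots,g_m$. The root wants to learn about $s=\sum_{p=0}^m g_p$. In all-to-all, ring, tree and hierarchical implementations, information about the shard flows only toward the root.

Table 1: Notation. Entropies are in nats.

| Symbol | Meaning |
|---|---|
| $G$, $G_E$ | independent standard Gaussian vector; the same on a subspace $E$ |
| $h(X)$ | differential entropy |
| $\psi_X$, $J(X)$ | score $\nabla\log p_X$; Fisher matrix $\operatorname{Cov}\psi_X(X)$ |
| $M(X,A)$ | $A^\top J(X+AG)A$, where $G$ lives on the domain of $A$ |
| $\Delta_a^E(X)$ | entropy deficit $h(X+2^{a/2}G_E)-h(X)$ |

A random vector is *regular* if it is the sum of a vector with all moments finite and an independent standard Gaussian in $\mathbb R^d$. A small deficit $\Delta_a^E(X)$ means that typical shifts along $E$ at scale $2^{a/2}$ barely change the law of $X$.

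### 2.2 Protocols and Linear Sketches

The principle that algorithms for sums might as well be linear comes from streaming. Ganguly [5] and Li, Nguyen and Woodruff [6] established it for extremely long streams. Kallaugher and Price [7] showed that it can fail when the streams are restricted.

The closest results to ours are Fourier-analytic. Hosseini, Lovett and Yaroslavtsev [8] use Chang's lemma [9] to turn a $B$-bit protocol over $\mathbb F_2^d$ into $O(B)$ parities, given $\Omega(d)$ parties. They also treat other finite abelian groups. Jiang, Liu and Yu [10] handle integer streams of polynomial length, and save a logarithmic factor in the number of measurements for smooth problems. These works cover exact discrete problems, which we do not. For real sketches, we know of no earlier equivalence with a subpolynomial number of parties or with a sharp constant.

A cost logarithmic in the number of parties is known for particular tasks, including addition [11], the coin problem [12] and lossy aggregation along a path [13]. Modular quantization [14, 15] supplies upper bounds of this kind.

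### 2.3 Motivation

Top-1 compression keeps 80% of the energy of each of $(2,1)$ and $(-2,1)$, and none of the energy of their sum. One might hope to repair this with a better nonlinear code.

The results above do not exclude such a repair, because a training job has far fewer workers than parameters. Large Fourier coefficients are also the wrong statistic in this regime. A high-dimensional lattice blurred by a little noise can have only exponentially small nontrivial coefficients, while its structure survives many additions. We therefore work with Fisher information.

## 3 The Linearization Framework

Give the senders independent random inputs and condition on their messages. The inputs remain independent, and their average entropy deficit is at most about $B$ bits. The root sees the target shifted by their sum. We look for a large subspace along which that sum is invariant.

The construction has three components: finding flat directions at one scale (Section 3.1), assembling them into a subspace (Section 3.2), and making the remaining deficit exponentially small (Section 3.3).

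### 3.1 Flat Directions at One Scale

Stam's inequality [16] and its refinements by variance decomposition [17] give each summand its own smoothing noise. We instead test all summands against the *same* portion of the noise.

**Lemma 3.1 (Shared noise).** *Let $X_1,\dots,X_m$ be independent and regular, let $A$ be a linear map into $\mathbb R^d$, and let $0<t<1$. Let $T$ be a uniformly random $j$-subset of $\{1,\dots,m\}$, and put $S_T=\sum_{p\in T}X_p$. Define*
$$\bar M=\frac1m\sum_p M(X_p,\sqrt t A),\qquad M=\mathbb E_T\,M(S_T,A).$$
*Then*
$$(I-\bar M)\,M\,(I-\bar M)\preceq 2\Big(t+\frac1{jt}\Big)\bar M .$$

For $1/j\ll t\ll1$, the sum is thus nearly flat except in directions where $\bar M$ is close to 1. There are at most about $\operatorname{tr}\bar M$ such directions. This is the source of the sharp constant.

### 3.2 Growing an Ellipsoid

The flat directions may rotate as the scale changes. Algorithm 1 follows them by repeatedly doubling the noise variance wherever this costs little entropy.

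**Algorithm 1** Ellipsoid growth on a subspace $E$, with integers $N>2a>0$

1. Set $A_0=2^{-a/2}I_E$.
2. For $i=0,\dots,N-1$, take the projection $P_i$ that the hypothesis of Lemma 3.2 supplies for $A_i$, and set $A_{i+1}=A_i(I+P_i)^{1/2}$.
3. Return the span $F$ of the eigenvectors of $A_NA_N^\top$ with eigenvalue at least $2^a$.

**Lemma 3.2 (Ellipsoid growth).** *Let $Y$ range over a finite family of regular vectors. Suppose that every invertible $A:E\to E$ with $\|A\|^2\le2^{N-a}$ admits an orthogonal projection $P$ on $E$ with*
$$\dim\ker P\le r,\qquad \operatorname{avg}_Y\operatorname{tr}\big(PM(Y,A)\big)\le\tau .$$
*Then Algorithm 1 returns $F\subseteq E$ with*
$$\dim E-\dim F\le\frac{rN}{N-2a},\qquad \operatorname{avg}_Y\Delta_a^F(Y)\le\tfrac12\big(d2^{-a}+N\tau\big).$$

### 3.3 Pairwise Merging

The first two components shrink the deficit only by a power of $m$. Since it starts at a size comparable to $B$, this is far too little for a bound in total variation. The next lemma trades a few more dimensions for a much larger gain.

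**Lemma 3.3 (Merging).** *Let $X,W$ be independent and regular, and let $a\ge1$ be an integer. Suppose that $\Delta_{4a}^E(X)$, $\Delta_{4a}^E(W)$ and $d2^{-a}$ are all at most $\Delta$. Then for every $\theta>0$ there is $F\subseteq E$ with*
$$\dim E-\dim F\le\frac{4\Delta}{\theta},\qquad \Delta_a^F(X+W)\le\tfrac12d2^{-a}+10a\sqrt\theta\,\Delta .$$

We take $\theta$ proportional to $\Delta$ and merge along a binary tree. Each level then raises the normalized deficit to the power $3/2$.

## 4 Theoretical Analysis

We first state the inverse theorem and then its consequence for reductions. The proofs are collected in Appendix A.

### 4.1 Invariance of Sums

**Theorem 4.1 (Inverse theorem).** *Let $\ell\ge2^{10}$ be a power of two with $d\le2^{\ell/4}$, and let $m>\ell^{57}$. Let $X_1,\dots,X_m$ be independent regular vectors with sum $S$, and put $D=\frac1m\sum_p\Delta_{\ell^7}^{\mathbb R^d}(X_p)$. Then some subspace $F$ satisfies*
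$$\operatorname{codim}F\le\Big(1+\frac4\ell\Big)\frac{2D}{\ln(m/\ell^{57})},\qquad \Delta_\ell^F(S)\le2^{-\ell/4}.$$

Hochman [18] showed that repeated convolution saturates along subspaces, with bounds that depend on the dimension. The entropic Freiman–Ruzsa theorem [19] is a dimension-free relative in characteristic two. Our proof uses neither result.

### 4.2 Simulation by a Linear Sketch

**Definition 4.2 ($B$-bit reduction).** All workers share a random seed. The senders run any measurable interactive protocol on a public blackboard and write at most $mB$ bits in total, where $B>0$. The root writes nothing. Its output is a function of the seed, the blackboard and $g_0$.

**Definition 4.3 (Linear sketch).** A random seed, independent of the input $s$, determines an orthogonal projection $P$. The output is a function of the seed and $Ps$. The *size* of the sketch is $\mathbb E\operatorname{rank}P$.

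**Theorem 4.4 (Simulation).** *Let $0<\sigma\le R$ and $0<\varepsilon<1$. Let $\ell$ be the least power of two with*
$$\ell\ge\max\Big\{2^{10},\ 8\log_2\frac{4dmR}{\sigma\varepsilon}\Big\},$$
*and suppose that $m>\ell^{57}$. For every $B$-bit reduction there are $L>0$ and a linear sketch of size at most*
$$\Big(1+\frac5\ell\Big)\frac{2B}{\log_2m-57\log_2\ell}$$
*with the following property. For every $s$ with $\|s\|\le R$, the output of the sketch on $s$ is within total variation $\varepsilon$ of the output of the reduction on*
$$g_1,\dots,g_m\overset{\text{iid}}\sim\mathcal N(0,LI),\qquad g_0=s+\sigma G-\sum_{p\ge1}g_p .$$

These inputs add up to $s+\sigma G$. Hence any guarantee that the reduction gives for all inputs passes to the sketch, up to this perturbation and an additional failure probability $\varepsilon$. The parameters $\sigma$ and $\varepsilon$ enter only through their logarithms.

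The opposite conversion is standard modular quantization [14, 15]. It shows that the leading constant cannot be lowered.

**Proposition 4.5 (Sharpness).** *Let $0<\alpha\le1/4$.*

*(a) In dimension $r$, there is a reduction with $B=\lceil r\log_2\lceil\sqrt m/\alpha^2\rceil\rceil$ and mean squared error $O(\alpha^2)$ on all inputs whose sum has norm at most 2.*

*(b) Take $r=d$, $R=3/2$, $\sigma=\alpha/\sqrt d$ and $\varepsilon=\alpha$. As $d,m\to\infty$, every sketch that simulates this reduction in the sense of Theorem 4.4 has size at least $(2-O(\alpha)-o(1))B/\log_2m$.*

## 5 Application to Structured Gradients

Let $\mathcal K$ be a subset of the unit ball. A reduction *recovers* $\mathcal K$ if, for all inputs whose sum lies within $0.01$ of $\mathcal K$, its output is within $0.1$ of the sum with probability at least $0.9$.

Let $H(\alpha)$ be the logarithm of the largest number of points of $\mathcal K$ with pairwise distances above $\alpha$. A single worker holding the sum could describe it to the required accuracy with $O(H(0.01))$ bits.

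**Corollary 5.1.** *There is an absolute constant $c$ for which the following holds. Suppose that $\mathcal K$ is invariant under a compact group of orthogonal matrices acting irreducibly, that $H(1/4)\ge2$, and that $m\ge c(\log_2 2d)^c$. Then the least $B$ needed to recover $\mathcal K$ satisfies*
$$c^{-1}H(1/4)\log m\le B\le c\,H(0.01)\log m .$$

Standard packing estimates give Table 2 for the three compressor families named in [4]. The group consists of the signed permutations in the first and last rows, and of left and right orthogonal multiplications in the second.

Table 2: Bits per sender under arbitrary cancellation.

| Structure of the sum | Metric entropy | Reduction with $m$ senders |
|---|---|---|
| $k$-sparse | $\Theta(k\log(ed/k))$ | $\Theta(k\log(ed/k)\log m)$ |
| $d_1\times d_2$, rank $k$ | $\Theta(k(d_1+d_2))$ | $\Theta(k(d_1+d_2)\log m)$ |
| $\{\pm d^{-1/2}\}^d$ | $\Theta(d)$ | $\Theta(d\log m)$ |

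For sparse sums, one might expect to pay $k\log(ed/k)$ bits for the positions and $k\log m$ bits for the values. The first row shows that the positions also pay the factor $\log m$.

## 6 Conclusion

A reduction that withstands arbitrary cancellation can be replaced by a linear sketch, with one measurement for every $\frac12\log_2m$ bits per sender. Lower bounds for real sketches that tolerate a small perturbation therefore transfer to compressed ReduceScatter with an extra logarithmic factor.

The result has three limits. The exponent 57 is not optimized, so the theorem is asymptotic, and we do not know whether $m$ must grow with $d$ at all. The hard inputs are much larger than their sum, so nonlinear compressors may still help when cancellation is mild. Finally, the root must be silent, since feedback would allow adaptive measurements, which can be more powerful [20].

## A Proofs

The following standard facts are taken from [16, 17, 21, 22].

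**Lemma A.1.** *Let $X,W$ be independent and regular, and let $A$ be a linear map into $\mathbb R^d$.*

*(a) The score $\psi_X$ is smooth and grows at most linearly. Moreover,*
$$\mathbb E[\psi_X(X)\mid X+W]=\psi_{X+W}(X+W),\qquad \mathbb E[G\mid X+AG]=-A^\top\psi_{X+AG}(X+AG).$$
*We have $J(X)\preceq I$ and $M(X,A)=\operatorname{Cov}\mathbb E[G\mid X+AG]\preceq I$.*

*(b) (de Bruijn's identity.)*
$$h(X+AG)-h(X)=\frac12\int_0^1\operatorname{tr}M(X,\sqrt tA)\,\frac{dt}t .$$
*Adding noise decreases $J$, so this quantity lies between $\frac12\operatorname{tr}M(X,A)$ and $\frac12\operatorname{tr}(A^\top J(X)A)$.*

*(c) The same quantity equals $I(G;X+AG)$. It is nondecreasing in $AA^\top$, and it does not increase when $X$ is replaced by $X+W$.*

*(d) (I-MMSE.) If $\mathbb E\|U\|^2<\infty$ and $O_\lambda=\sqrt\lambda U+G$ with $G$ independent of $(U,Z)$, then*
$$I(U;O_\lambda\mid Z)=\frac12\int_0^\lambda\mathbb E\big\|U-\mathbb E[U\mid Z,O_\mu]\big\|^2\,d\mu .$$

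### A.1 Proof of Lemma 3.1

Write $G=\sqrt t\,G'+\sqrt{1-t}\,G''$ with $G',G''$ independent, and set
$$Y=S_T+AG,\qquad v=\mathbb E[G\mid T,Y],\qquad \xi_p=\mathbb E[G'\mid X_p+\sqrt tAG'].$$
By Lemma A.1(a), $\operatorname{Cov}v=M$ and $\mathbb E[\xi_pG'^\top]=\mathbb E[\xi_p\xi_p^\top]=M(X_p,\sqrt tA)$.

Fix $T$ and $p\in T$. Then $Y$ is $X_p+\sqrt tAG'$ plus a term independent of $(X_p,G')$. The tower property gives $\mathbb E[\xi_p\mid T,Y]=\mathbb E[G'\mid T,Y]=\sqrt t\,v$. Thus $\bar\xi=\frac1j\sum_{p\in T}\xi_p$ satisfies
$$\mathbb E[\bar\xi\mid T,Y]=\sqrt t\,v. \tag{1}$$

The function $\mathbb E[\bar\xi\mid G']$ has mean zero and covariance at most $\bar M$. The linear part of its Hermite expansion is $\bar MG'$. We may therefore write
$$\bar\xi=\bar MG'+R_1+R_2,\qquad R_1=\bar\xi-\mathbb E[\bar\xi\mid G'],$$
where $R_2$ is a function of $G'$ with Hermite degrees at least two and $\operatorname{Cov}R_2\preceq\bar M$.

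Given $G'$, the $\xi_p$ are independent, and $T$ samples them without replacement. For any vector $e$, it follows that
$$\operatorname{Var}(e^\top\bar\xi\mid G')\le\frac1{jm}\sum_p\Big(\operatorname{Var}(e^\top\xi_p\mid G')+\mathbb E[e^\top\xi_p\mid G']^2\Big).$$
Taking expectations gives $\operatorname{Cov}R_1\preceq\bar M/j$.

Conditioning on $G$ multiplies a Hermite component of degree $i$ by $t^{i/2}$. Hence $\operatorname{Cov}\mathbb E[R_2\mid G]\preceq t^2\bar M$. The same bound holds for $\mathbb E[R_2\mid T,Y]$, because $G'$ and $(T,Y)$ are independent given $G$.

By (1), $\sqrt t\,(I-\bar M)v=\mathbb E[R_1+R_2\mid T,Y]$. Taking covariances yields
$$t\,(I-\bar M)M(I-\bar M)\preceq2(1/j+t^2)\bar M.\qquad\square$$

### A.2 Proof of Lemma 3.2

By Lemma A.1(a,b), $h(Y+A_0G)-h(Y)\le\frac12d2^{-a}$. Step $i$ adds independent noise with covariance $A_iP_iA_i^\top$. By the upper bound in Lemma A.1(b), this raises the average entropy by at most
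$$\tfrac12\operatorname{avg}_Y\operatorname{tr}\big(P_iM(Y,A_i)\big)\le\tau/2.$$
The matrix $A_NA_N^\top$ dominates $2^a$ times the projection onto $F$. The deficit bound now follows from Lemma A.1(c).

Let $e=\dim E$. We have $\|A_i\|^2\le2^{i-a}$, so the hypothesis applies at every step. Each step multiplies $\det(A_iA_i^\top)$ by at least $2^{e-r}$. If $j$ eigenvalues of $A_NA_N^\top$ are below $2^a$, then
$$-ae+N(e-r)\le\log_2\det(A_NA_N^\top)\le ja+(e-j)(N-a).$$
This rearranges to $j(N-2a)\le rN$. $\square$

### A.3 Proof of Lemma 3.3

We verify the hypothesis of Lemma 3.2 for the single vector $X+W$, with
$$N=4a,\qquad r=2\Delta/\theta,\qquad\tau=5\sqrt\theta\,\Delta.$$
Write the given map as $\sqrt2A$, so that $\|A\|^2\le2^{3a-1}$. Let $G_1,\dots,G_4$ be independent standard Gaussians on $E$, and set
$$X'=X+AG_1,\qquad W'=W+AG_2,\qquad Y=X'+W'.$$

By Lemma A.1(b,c), both $M(X,A)$ and $M(W,A)$ have trace at most $2\Delta$. Let $P$ project onto the eigenvectors of $M(W,A)$ with eigenvalue at most $\theta$. Then $\dim\ker P\le2\Delta/\theta$. Put
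$$Q=AP,\qquad v(y)=-Q^\top\psi_Y(y),\qquad V=v(Y),\qquad\beta=\mathbb E\|V\|^2 .$$
Since $\operatorname{tr}(PM(X+W,\sqrt2A))=2\beta$, it suffices to show that $\beta^2\le6\theta\Delta^2$. Assume $\beta>0$.

Let $K=2^a$ and $Z=X'+\sqrt KQG_3$. We bound $I(X';Y\mid Z)$ from both sides.

**Upper bound.** We have
$$I(X';Y\mid Z)=h(Y\mid Z)-h(W')\le h(Y-Z)-h(W)\le\Delta. \tag{2}$$
The last step holds because $Y-Z$ is $W$ plus independent Gaussian noise on $E$ with covariance at most $(1+K)\|A\|^2I_E\preceq2^{4a}I_E$.

**A slowly varying statistic.** Let $u(x)=\mathbb E\,v(x+W')$ and $U=u(X')$. Let $\partial u(x)$ be the Jacobian of $z\mapsto u(x+Qz)$ at $z=0$. Differentiating the density of $W'$ gives
$$\partial u(x)=-\mathbb E\big[v(x+W')\,(Q^\top\psi_{W'}(W'))^\top\big].$$
The vector $Q^\top\psi_{W'}(W')$ has covariance $PM(W,A)P\preceq\theta I$. Applying Cauchy–Schwarz to each row, we obtain
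$$\mathbb E\|\partial u(X')\|_F^2\le\theta\beta. \tag{3}$$

**This statistic is hard to estimate.** We use the van Trees argument [23]. Set
$$O_\lambda=\sqrt\lambda U+G_4,\qquad \hat U=\mathbb E[U\mid Z,O_\lambda],\qquad \mathcal E(\lambda)=\mathbb E\|U-\hat U\|^2.$$
For $z\in E$, consider the transformation
$$(X',G_3,G_4)\mapsto\Big(X'+Qz,\ G_3-\frac{Pz}{\sqrt K},\ G_4-\sqrt\lambda\,[u(X'+Qz)-u(X')]\Big).$$
These transformations form a group, preserve Lebesgue measure, and leave $(Z,O_\lambda)$ unchanged. The derivative of the joint log-density along them is
$$\zeta=Q^\top\psi_{X'}(X')+\frac{PG_3}{\sqrt K}+\sqrt\lambda\,\partial u(X')^\top G_4 .$$
The three terms are orthogonal, so (3) gives
$$\mathbb E\|\zeta\|^2\le2\Delta+d/K+\lambda\theta\beta\le3\Delta+\lambda\theta\beta.$$
Integrating the derivative of the density along the orbits gives $\mathbb E[\zeta\mid Z,O_\lambda]=0$. With Lemma A.1(a), this yields
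$$\mathbb E\langle U-\hat U,\zeta\rangle=\mathbb E\langle U,\zeta\rangle=\mathbb E\langle V,Q^\top\psi_{X'}(X')\rangle=-\beta.$$
By Cauchy–Schwarz,
$$\mathcal E(\lambda)\ge\frac{\beta^2}{3\Delta+\lambda\theta\beta}. \tag{4}$$

**Lower bound.** Since $\mathbb E[V\mid X',G_3,G_4]=U$, we have
$$\mathbb E\langle U-\hat U,V-\hat U\rangle=\mathcal E(\lambda),\qquad\mathbb E\|V-\hat U\|^2\le\beta.$$
An estimator that also sees $V$ can add a multiple of $V-\hat U$ to $\hat U$. This lowers its mean squared error by at least $\mathcal E(\lambda)^2/\beta$. Data processing and Lemma A.1(d) give
$$I(X';Y\mid Z)\ge I(O_\lambda;V\mid Z)=I(U;O_\lambda\mid Z)-I(U;O_\lambda\mid Z,V)\ge\int_0^\lambda\frac{\mathcal E(\mu)^2}{2\beta}\,d\mu .$$
Insert (4) and let $\lambda\to\infty$. The right side becomes at least $\beta^2/(6\theta\Delta)$. Comparison with (2) gives $\beta^2\le6\theta\Delta^2$. $\square$

### A.4 Proof of Theorem 4.1

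Let $\kappa=\max\{1/2,\ 2D/\ln(m/\ell^{57})\}$. It suffices to obtain codimension at most $(1+4/\ell)\kappa$, since for $\kappa=1/2$ this forces codimension zero. We may assume $\kappa<d$, as otherwise $F=\{0\}$ works.

Let $n=2\log_2\ell$. For $0\le i\le n$, define
$$a_i=4^{n-i}\ell,\qquad\delta_i=\ell^{-16}\,2^{-\min\{(3/2)^i,\ \ell/2\}} .$$
Then $a_0=\ell^5$, $a_n=\ell$ and $\delta_n=\ell^{-16}2^{-\ell/2}$. The assumptions on $\ell$ give
$$d2^{-\ell}\le\delta_i\kappa,\qquad\ell^8\delta_i^{3/2}\le\delta_{i+1}. \tag{5}$$

**First stage.** Let $j=\lfloor m/\ell^2\rfloor$ and $K=\ell^{27}$, so that $j/K^2\ge m/\ell^{57}$. Take any $A$ with $\|A\|^2\le2^{\ell^7}$. By Lemma A.1(b,c), the matrices $\bar M=\bar M(t)$ of Lemma 3.1 satisfy
$$\int_{K/j}^{1/K}\operatorname{tr}\bar M(t)\,\frac{dt}t\le2D .$$
Hence some $t\in[K/j,1/K]$ has $\operatorname{tr}\bar M\le\kappa$.

Let $P$ project onto the eigenvectors of $\bar M$ with eigenvalue at most $1-1/\ell$. On its range, $(I-\bar M)^{-1}$ has norm at most $\ell$. The trace bound and Lemma 3.1 give
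$$\dim\ker P\le\frac\kappa{1-1/\ell},\qquad\mathbb E_T\operatorname{tr}\big(PM(S_T,A)\big)\le\frac{4\ell^2\kappa}K .$$

Apply Lemma 3.2 to the family of all $S_T$, with $a=\ell^5$ and $N=2\ell^6$. We obtain a subspace $E_0$ with
$$\operatorname{codim}E_0\le\frac{\kappa}{(1-1/\ell)^2}\le\Big(1+\frac3\ell\Big)\kappa,\qquad\mathbb E_T\,\Delta_{a_0}^{E_0}(S_T)\le\tfrac12d2^{-\ell^5}+\frac{4\ell^8\kappa}K .$$
Choose $\ell^2=2^n$ disjoint $j$-subsets at random. By (5), the expected sum of their deficits is at most
$$\tfrac12\ell^2d2^{-\ell^5}+4\ell^{-17}\kappa\le\delta_0\kappa.$$
Fix a choice for which every deficit is at most $\delta_0\kappa$.

**Second stage.** Suppose that we have $2^{n-i}$ independent partial sums, each with $\Delta_{a_i}^{E_i}\le\delta_i\kappa$. Pair them up, and apply Lemma 3.3 to each pair with
$$a=a_{i+1},\qquad\Delta=\delta_i\kappa,\qquad\theta=4\ell^3\delta_i.$$
Each application removes at most $\kappa/\ell^3$ dimensions. By (5), the deficit of the merged pair is at most
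$$\tfrac12d2^{-\ell}+20\ell^{13/2}\delta_i^{3/2}\kappa\le\delta_{i+1}\kappa .$$
Let $E_{i+1}$ be the intersection of the resulting subspaces. The deficit bounds persist on it by Lemma A.1(c).

There are fewer than $\ell^2$ merges, so $F=E_n$ has codimension at most $(1+4/\ell)\kappa$. The final deficit is at most $\delta_n\kappa\le d2^{-\ell/2}\le2^{-\ell/4}$. Adding the unused summands does not increase it. $\square$

### A.5 Proof of Theorem 4.4

Rescale so that $\sigma=\sqrt m$. Put $X_p=g_p+G_p$ with independent standard Gaussians $G_p$, and let $S=\sum_{p\ge1}X_p$. We may take $g_0=s-S$.

Let $\Pi$ consist of the seed and the blackboard. Its law does not depend on $s$, because the root is silent. For a fixed seed, the inputs that produce a given blackboard form a product set. So, given $\Pi$, the $X_p$ are independent and regular.

**Size.** Apply Theorem 4.1 conditionally on $\Pi$, obtaining $D(\Pi)$ and $F(\Pi)$. Since the $X_p$ are independent,
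$$\sum_pI(X_p;\Pi)\le I(X_1,\dots,X_m;\Pi)\le mB\ln2.$$
Conditioning does not increase entropy, so
$$\mathbb E\,D(\Pi)\le\frac1m\sum_p\Big[h\big(X_p+2^{\ell^7/2}G\big)-h(X_p\mid\Pi)\Big]\le\frac d2\ln\Big(1+\frac{2^{\ell^7}}L\Big)+B\ln2 .$$
For large $L$, this is at most $(1+\frac1{2\ell})B\ln2$. Let $P$ project onto $F(\Pi)^\perp$. Then $\mathbb E\operatorname{rank}P$ satisfies the stated bound.

The sketch draws $(\Pi,S)$ as its seed, measures $Ps$, and runs the root on the input $Ps-S$.

**Accuracy.** Fix $\Pi$ and work with conditional laws. Let $N=2^{\ell/2}G_F$, and let $\varphi(z)=\operatorname{TV}(S+z,S+N)$, the distance between the two laws. By Lemma A.1(c) and Pinsker's inequality,
$$\mathbb E\,\varphi(N)\le\sqrt{\Delta_\ell^F(S)/2}.$$
For $z\in F$, translation invariance and the triangle inequality give
$$\operatorname{TV}(S+z,S)\le\mathbb E\varphi(N+z)+\mathbb E\varphi(N)\le2\,\mathbb E\varphi(N)+\operatorname{TV}(N+z,N)\le\sqrt{2\cdot2^{-\ell/4}}+\frac{\|z\|}{2^{\ell/2+1}} .$$
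Take $z=Ps-s$. By the choice of $\ell$, the right side is below $\varepsilon/2$. Thus the root's views $(\Pi,s-S)$ and $(\Pi,Ps-S)$ are within $\varepsilon/2$, and so are its outputs.

Translation of $S$ is continuous in total variation. The remaining slack therefore lets us choose $F(\Pi)$ from a fixed countable dense family of subspaces of the same dimension, which makes the choice measurable. $\square$

### A.6 Proof of Proposition 4.5

(a) All workers apply a shared uniformly random rotation. Let $\eta=\alpha/\sqrt{rm}$ and $q=\lceil\sqrt m/\alpha^2\rceil$. Each sender rounds every coordinate to $\eta\mathbb Z$, independently and without bias, and sends the resulting integers modulo $q$. The root adds its own vector, reduces each coordinate to $[-q\eta/2,q\eta/2)$, and rotates back.

Let $z$ be a coordinate of the rotated sum, and let $e$ be its total rounding error. Then $\mathbb Ee^2\le\alpha^2/r$ and $\mathbb E(z+e)^4=O(r^{-2})$. The error caused by wrapping around is at most
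$$2|z+e|\,\mathbf 1\{|z+e|\ge q\eta/2\}\le\frac{4(z+e)^2}{q\eta}.$$
Since $q\eta\ge1/(\alpha\sqrt r)$, its second moment is $O(\alpha^2/r)$. Summing over the coordinates proves (a).

(b) Let $s\sim\mathcal N(0,I/d)$. With probability $1-o(1)$, we have $\|s\|\le3/2$ and $\|\sigma G\|\le2\alpha$. By (a) and Markov's inequality, the output of the sketch is within $3\sqrt\alpha$ of $s$ with probability $1-O(\alpha)-o(1)$. After projection onto the ball of radius $3/2$, its mean squared error is $O(\alpha)+o(1)$.

Given the seed, $(I-P)s$ is independent of $Ps$. The mean squared error is therefore at least $1-\mathbb E\operatorname{rank}P/d$, and the size is at least $(1-O(\alpha)-o(1))d$. Finally, $B=(\frac12+o(1))d\log_2m$. $\square$

### A.7 Proof of Corollary 5.1

**Lower bound.** We combine Theorem 4.4 with the Gaussian channel argument of Price and Woodruff [24]. Draw a uniform point of a largest $1/4$-separated subset of $\mathcal K$, and apply a Haar-random group element to obtain $w$. Irreducibility gives $\mathbb E ww^\top\preceq I/d$. Every ball of radius $0.11$ contains $w$ with probability at most $e^{-H(1/4)}$.

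Take $\sigma^2=10^{-6}/d$, $R=2$, $\varepsilon=0.1$ and $s=w+\sigma G'$. Then $\ell=O(\log(2dm))$, and $m\ge\ell^{114}$ if $c$ is large enough. Theorem 4.4 gives a sketch of size $O(B/\log m)$.

By Markov's inequality, $s+\sigma G$ is within $0.01$ of $w$ with probability at least $0.98$, and $\|s\|>2$ has probability at most $10^{-6}$. So the sketch outputs a point within $0.11$ of $w$ with probability at least $3/4$. Fano's inequality and the capacity of the Gaussian channel give
$$\tfrac34H(1/4)-\ln2\le I(w;Ps\mid\text{seed})\le\tfrac12\ln(1+10^6)\,\mathbb E\operatorname{rank}P .$$
Hence $B=\Omega(H(1/4)\log m)$.

**Upper bound.** Let $\mathcal N$ be a largest $0.01$-separated subset of $\mathcal K$. Some $w\in\mathcal N$ is within $0.02$ of the sum $s$. Take a shared, normalized Gaussian matrix $\Phi$ with $r=O(H(0.01))$ rows. By the Johnson–Lindenstrauss lemma, with probability at least $0.95$ it preserves the norms of $s$ and of all $s-w'$, $w'\in\mathcal N$, within a factor $1\pm0.1$.

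Apply Proposition 4.5(a), with a small constant $\alpha$, to the vectors $\Phi g_p$. Using $O(r\log m)$ bits per sender, the root obtains $y$ with $\|y-\Phi s\|\le0.01$ with probability at least $0.95$. It outputs the $\hat w\in\mathcal N$ that minimizes $\|y-\Phi\hat w\|$. On both events,
$$0.9\,\|s-\hat w\|\le\|y-\Phi\hat w\|+0.01\le\|y-\Phi w\|+0.01\le1.1\cdot0.02+0.02 ,$$
so $\|s-\hat w\|<0.1$. $\square$
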